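# Sorting Network Reformulations of the Multicommodity Capacitated Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frangioni and Gendron proved that two models of the multicommodity capacitated network design problem give the same linear programming bound. One has exponentially many residual capacity inequalities, and the other is a 0-1 model of pseudo-polynomial size. We show that, for integer demands and capacities, exactly this bound is given by a model of size $O(n\log u\log\min\{n,u\})$ per arc, where $n$ is the number of commodities and $u$ is the capacity of a facility. The size does not depend on the demands. With several facility types whose capacities are divisible and at most $u$, the single-arc convex hull has a description of size $O(n\log n\log u)$. The construction also covers piecewise linear costs with $m$ segments: if demands and segment lengths are integers at most $U$, the $nm$ extended linking inequalities of an arc can be replaced by a system of size $O((n+m)\log(n+m)\log U)$. For single-arc descriptions that keep the 0-1 variables, with at most $n$ segments, the smaller of these two systems is optimal in the worst case up to a factor $O(\log^3 n)$.

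**Keywords:** *Multicommodity Capacitated Network Design, Reformulation, Residual Capacity Inequalities, Sorting Networks, Extension Complexity.*

## 1 Introduction

An instance of the *multicommodity capacitated network design problem* (MCND) consists of a directed network $G=(N,A)$ and a set $K$ of $n$ commodities. Commodity $k$ has to send $d^k$ units from its origin to its destination, possibly along several paths, at unit cost $c^k_{ij}\ge0$ on arc $(i,j)$. Capacity on this arc is bought in *facilities*, each of capacity $u_{ij}$ and cost $f_{ij}\ge0$. We assume that demands and capacities are positive integers. The usual model, called $I$, is

$$\min\ \sum_{k\in K}\sum_{(i,j)\in A}d^kc^k_{ij}x^k_{ij}+\sum_{(i,j)\in A}f_{ij}y_{ij}\tag{1}$$

$$\sum_{j:(i,j)\in A}x^k_{ij}-\sum_{j:(j,i)\in A}x^k_{ji}=\epsilon^k_i\qquad i\in N,\ k\in K\tag{2}$$

$$\sum_{k\in K}d^kx^k_{ij}\le u_{ij}y_{ij}\qquad (i,j)\in A\tag{3}$$

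$$0\le x^k_{ij}\le1,\quad y_{ij}\in\mathbb Z_+\qquad (i,j)\in A,\ k\in K,\tag{4}$$

where $\epsilon^k_i$ is $1$ at the origin of $k$, $-1$ at its destination, and $0$ elsewhere.

The linear programming (LP) relaxation of $I$ is weak, and a standard remedy is to convexify the constraints of each arc. Magnanti, Mirchandani and Vachani [16] did this with the exponentially many *residual capacity inequalities*, which give model $I^+$. Atamtürk and Rajan [3] separate these inequalities in linear time. For several facility types with divisible capacities, Wolsey and Yaman [17] describe the convex hull by an exponential family, which Chen and Dai [7] separate in polynomial time. A survey is given in [2].

A second approach regards the design cost as a piecewise linear function and introduces a 0-1 variable for each of its *segments*. The *extended linking inequalities* of Croxton, Gendron and Magnanti [8], one for each commodity and segment, then give model $B^+$. Frangioni and Gendron [10, Theorem 7] proved that $B^+$ and $I^+$ have the same LP bound. An arc of capacity $u$ contributes $\Theta(n\lceil\sum_kd^k/u\rceil)$ variables and constraints to $B^+$. Later work develops decomposition methods [11] and further discretized models [12], which are also of pseudo-polynomial size.

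In this paper, we add a third model to this equivalence. Its size per arc is $O(n\log u\log\min\{n,u\})$, whatever the demands (Theorem 10). For capacities polynomial in $n$, it is thus larger than the weak model $I$ by only a factor $O(\log^2n)$. The same construction replaces the extended linking inequalities for any piecewise linear cost with integer breakpoints (Theorem 7), and it extends to divisible facility types (Theorem 11). We also prove a nearly matching lower bound for single-arc descriptions that keep the segment variables (Theorem 12).

Several ingredients come from earlier work. The linear relaxation of a sorting network is due to Goemans [13]. It was generalized by Kaibel and Pashkovich [15], and applied to lifted cover inequalities by Hojny and Roy [14]. Using one sorter per digit, with every second output passed on as a carry, is a known way of translating a linear constraint into clauses [4, 9]. Our contribution is to show that such a chain, with suitable filler items, has an *exact* LP relaxation. We also reduce demands modulo the capacity, as done for unsplittable flows in [3], and we use a flow over residues like the one for the parity polytope in [6].

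Section 2 reviews the two known families of inequalities. Section 3 presents the sorting network reformulation, and Section 4 removes its dependence on the number of segments. The lower bound is proved in Section 5, and Section 6 concludes.

For a model $M$, we write $LP(M)$ for its LP relaxation and $F(M)$ for its feasible set. As in [10], two models are *equivalent* when they have the same optimal value for all admissible costs. A linear system *describes* a set if that set is a projection of its solution set. The *size* of a system is its total number of variables, constraints and nonzero coefficients. We put $t^+=\max\{t,0\}$ and $\lg t=1+\log_2t$; logarithms in asymptotic bounds are to be read as $\lg$. A vector is *sorted* if it is nonincreasing, and $e(s)$ is the sorted 0-1 vector with $s$ ones.

## 2 Residual Capacity and Extended Linking Inequalities

We fix an arc, drop its index, and write commodities as subscripts. Let $d(P)=\sum_{k\in P}d_k$. The *arc set* is

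$$X=\Big\{(x,y)\in[0,1]^K\times\mathbb Z_+:\ \sum_kd_kx_k\le uy\Big\},$$

and the residual capacity inequalities are

$$\sum_{k\in P}d_k(1-x_k)\ge(d(P)\bmod u)\,\big(\lceil d(P)/u\rceil-y\big)\qquad P\subseteq K.\tag{5}$$

**Proposition 1** [16] *The set $conv(X)$ is defined by $0\le x\le1$, $\sum_kd_kx_k\le uy$ and (5).*

We say that $x$ has *integral flows* if every $d_kx_k$ is an integer. For an integer $b\ge0$, the extreme points of $\{x\in[0,1]^K:\sum_kd_kx_k\le b\}$ have integral flows. To show that a convex set contains such a polytope, it therefore suffices to consider points with integral flows.

Now let $0=b_0<b_1<\dots<b_m$ be integer breakpoints, and let $g_s=b_s-b_{s-1}$ be the length of segment $s$. The *multiple choice model* has a selection variable $\lambda_s$ (called $y^s$ in [10]) and a load $z_s$ for each segment:

$$0\le x\le1,\quad\lambda\ge0,\quad\sum_s\lambda_s\le1,\quad b_{s-1}\lambda_s\le z_s\le b_s\lambda_s,\quad\sum_kd_kx_k=\sum_sz_s.\tag{6}$$

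The extended linking inequalities, with their defining equations, are

$$0\le x_{ks}\le\lambda_s,\qquad x_k=\sum_sx_{ks},\qquad z_s=\sum_kd_kx_{ks}.\tag{7}$$

Let $H$ be the projection of (6)–(7) onto $(x,\lambda,z)$. Model $B^+$ is the case $b_s=su$, $m=\lceil d(K)/u\rceil$, $y=\sum_ss\lambda_s$.

**Proposition 2** [8], [10, Proposition 5] *The polytope $H$ is the convex hull of the solutions of (6) in which $\lambda$ is a 0-1 vector.*

Put $\Lambda_s=\sum_{t\ge s}\lambda_t$, with $\Lambda_s=0$ for $s>m$. For $\lambda\ge0$, exchanging two sums gives

$$\sum_{t=1}^mg_t(\Lambda_t-\Lambda_{s+1})^+=\sum_{t\le s}b_t\lambda_t\qquad s=0,\dots,m.\tag{8}$$

A standard cut argument tells us when the variables $x_{ks}$ can be recovered.

**Proposition 3** *Let $x\ge0$, $\lambda\ge0$ and $b_{s-1}\lambda_s\le z_s\le b_s\lambda_s$ for all $s$. If*

$$\sum_kd_k(x_k-\Lambda_{s+1})^+\le\sum_{t\le s}z_t\qquad s=0,\dots,m,\tag{9}$$

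*then there are $x_{ks}\in[0,\lambda_s]$ with $\sum_sx_{ks}=x_k$ and $\sum_kd_kx_{ks}\le z_s$.*

**Proof.** Form a network with an arc of capacity $d_kx_k$ from a source to each commodity $k$, an arc of capacity $d_k\lambda_t$ from $k$ to each segment $t$, and an arc of capacity $z_t$ from $t$ to a sink. Among the cuts whose source side contains exactly the commodities in $P$, the least capacity is

$$\sum_{k\notin P}d_kx_k+\sum_t\min\{z_t,\,d(P)\lambda_t\}.$$

The ratios $z_t/\lambda_t$ with $\lambda_t>0$ are nondecreasing in $t$, and $z_t=0$ when $\lambda_t=0$. Hence the last sum equals $\sum_{t\le s}z_t+d(P)\Lambda_{s+1}$ for some $s$. By (9), this is at least $\sum_{k\in P}d_kx_k$. Some flow therefore saturates all arcs leaving the source. Let $d_kx_{ks}$ be its value on the arc from $k$ to $s$. ■

## 3 Sorting Network Reformulation

We will enforce (9) without the $nm$ variables $x_{ks}$. The first step is to cut each demand into pieces from which every integral flow can be assembled.

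**Proposition 4** *Let $1=u_0,u_1,\dots,u_p$ be such that each $\rho_i=u_{i+1}/u_i$ is a positive integer. Every integer $d\ge0$ can be written as $\sum_i\delta_iu_i$, with integers $\delta_i\ge0$ and $\delta_i\le2\rho_i-2$ for $i<p$, so that each integer $\omega\in[0,d]$ equals $\sum_i\omega_iu_i$ for some integers $0\le\omega_i\le\delta_i$.*

**Proof.** We use induction on $p$, the case $p=0$ being trivial. Let $\rho=\rho_0$. If $d\le2\rho-2$, put $\delta_0=d$. Otherwise, let $\delta_0$ be the element of $\{\rho-1,\dots,2\rho-2\}$ congruent to $d$ modulo $\rho$. Put $d'=(d-\delta_0)/\rho$.

Given $\omega$, let $\omega'=\min\{d',\lfloor\omega/\rho\rfloor\}$ and $\omega_0=\omega-\rho\omega'\ge0$. If $\omega'=d'$, then $\omega_0\le\delta_0$ because $\omega\le d$. If not, then $d'>0$, and so $\omega_0\le\rho-1\le\delta_0$. The induction hypothesis, applied to $d'$ and $u_1/\rho,\dots,u_p/\rho$, supplies the remaining terms. ■

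A *sorting network* is a fixed sequence of comparators that sorts every input vector. Each comparator replaces two entries by their maximum and their minimum. For vectors of length $q$, there are networks with $O(q\lg q)$ comparators [1]. Following [13], we represent a comparator with inputs $\alpha,\beta$ and outputs $\alpha',\beta'$ by

$$\alpha'+\beta'=\alpha+\beta,\qquad\alpha'\ge\alpha,\qquad\alpha'\ge\beta.\tag{10}$$

Let $S(v,w)$ consist of these constraints for a network with input $v$ and output $w$, together with $1\ge w_1\ge\dots\ge w_q\ge0$. Its size is $O(q\lg q)$.

**Proposition 5** [13] *If $v\in[0,1]^q$ and $w$ is its sorted rearrangement, then $S(v,w)$ is feasible. In every solution of $S(v,w)$, the vector $v$ is a convex combination of permutations of $w$.*

**Proof.** For the first claim, run the network. For the second, (10) makes $(\alpha,\beta)$ a convex combination of $(\alpha',\beta')$ and $(\beta',\alpha')$. Compose these representations along the network. ■

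We now define the basic system $R(d,g)$, in the variables $(x,\Lambda)$ and auxiliary ones. Suppose that all $d_k$ and $g_s$ are at most $U$, and put $L=\lceil\log_2U\rceil$ and $W=2^L$.

1. Impose $0\le x\le1$ and $1\ge\Lambda_1\ge\dots\ge\Lambda_m\ge0$.
2. Form $n+m$ *items*. Commodity $k$ is an item of *weight* $d_k$ and *value* $x_k$. Segment $s$ contributes a *filler* item of weight $W-g_s$ and value $\Lambda_s$.
3. Apply Proposition 4 to each weight, with the sequence $1,2,\dots,2^L$. This cuts the item into at most two *pieces* of each size $2^l$. Give each piece a variable in $[0,1]$. For each item, require that weight times value equal the sum, over its pieces, of size times variable. Let $\xi^l$ list the variables of all pieces of size $2^l$.
4. Let $c^0$ be the empty vector. For $l=0,\dots,L$, impose $S((\xi^l,c^l),w^l)$, and define the *carry* $c^{l+1}=(w^l_1,w^l_3,w^l_5,\dots)$.
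5. Impose $w^L_s\le\Lambda_s$ for every entry of $w^L$, where $\Lambda_s=0$ for $s>m$.

By induction, each $w^l$ has at most $4(n+m)$ entries. The size of $R(d,g)$ is therefore $O((n+m)\lg(n+m)\lg U)$.

**Proposition 6** *The system $R(d,g)$ describes*

$$conv\Big\{(x,e(s)):\ s\in\{0,\dots,m\},\ x\in[0,1]^K,\ \sum_kd_kx_k\le b_s\Big\},$$

*and each of its solutions satisfies*

$$\sum_kd_k(x_k-\theta)^+\le\sum_sg_s(\Lambda_s-\theta)^+\qquad\text{for all }\theta\ge0.\tag{11}$$

**Proof.** Take $\Lambda=e(s)$ and a vector $x$ with integral flows and $\sum_kd_kx_k\le b_s$. The products of weight and value are integers, and their sum is at most $b_s+\sum_{t\le s}(W-g_t)=Ws$. By Proposition 4, the equations of step 3 have a 0-1 solution. Let each network sort its input, and let $\tau_l$ be the total size of the selected pieces of size at most $2^l$.

A sorted 0-1 vector with $t$ ones yields a carry with $\lceil t/2\rceil$ ones. By induction, $w^l$ has $\lceil\tau_l/2^l\rceil$ ones. Thus $w^L$ has at most $s$ ones, and step 5 holds. The projection of $R(d,g)$ therefore contains the stated convex hull.

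Next take any solution and any $\theta\ge0$, and put $\Phi(v)=\sum_i(v_i-\theta)^+$. This function is convex and invariant under permutations, so Proposition 5 gives

$$\Phi(\xi^l)+\Phi(c^l)\le\Phi(w^l).$$

Since $w^l$ is sorted, $\Phi(w^l)\le2\Phi(c^{l+1})$ for $l<L$. Step 5 gives $\Phi(w^L)\le\Phi(\Lambda)$. When we multiply the inequality of level $l$ by $2^l$ and add, the carries cancel:

$$\sum_{l=0}^L2^l\Phi(\xi^l)\le W\Phi(\Lambda).$$

The value of an item of positive weight is the average of the variables of its pieces, weighted by their sizes. By convexity,

$$\sum_kd_k(x_k-\theta)^++\sum_s(W-g_s)(\Lambda_s-\theta)^+\le\sum_{l=0}^L2^l\Phi(\xi^l).$$

The last two inequalities give (11).

Finally, put $\lambda_s=\Lambda_s-\Lambda_{s+1}$ and $z_s=b_s\lambda_s$. By (8), inequality (11) with $\theta=\Lambda_{s+1}$ is (9). With the numbers $x_{ks}$ of Proposition 3,

$$(x,\Lambda)=(1-\Lambda_1)\,(0,e(0))+\sum_{s:\lambda_s>0}\lambda_s\,\big((x_{ks}/\lambda_s)_{k\in K},\,e(s)\big)$$

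is a convex combination of the required kind. ■

To recover the loads $z_s$ as well, we treat the unused part of each segment as one more commodity.

**Theorem 7** *If all demands and segment lengths are positive integers at most $U$, then $H$ is described by a system of size $O((n+m)\lg(n+m)\lg U)$.*

**Proof.** For each segment $s$, add a commodity of demand $g_s$ whose flow variable $\sigma_s$ is defined by

$$g_s(\sigma_s-\Lambda_{s+1})=b_s\lambda_s-z_s.\tag{12}$$

Put $g_0=0$ and $g'_s=g_s+g_{s-1}\le2U$. Our system consists of (6), (12), the equations $\Lambda_s=\lambda_s+\Lambda_{s+1}$, and $R((d,g),g')$ in the variables $((x,\sigma),\Lambda)$. It has the stated size.

Consider a solution of (6) with $\lambda$ a 0-1 vector. If $\lambda=0$, then $x$, $z$ and $\sigma$ vanish. If $\lambda_s=1$, then $\Lambda=e(s)$, and (12) gives $\sigma_t=1$ for $t<s$, $\sigma_t=0$ for $t>s$, and $g_s\sigma_s=b_s-z_s\in[0,g_s]$. The total flow is then

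$$z_s+b_{s-1}+(b_s-z_s)=\sum_{t\le s}g'_t.$$

In both cases the point is feasible by Proposition 6. By Proposition 2, the projection of the system contains $H$.

Conversely, take any solution, and let $\theta=\Lambda_{s+1}$ for some $s\in\{0,\dots,m\}$. From (11) and (8),

$$\begin{aligned}\sum_kd_k(x_k-\theta)^++\sum_{t\le s}g_t(\sigma_t-\theta)&\le\sum_{t\le s}(g_t+g_{t-1})(\Lambda_t-\theta)\\&=\sum_{t\le s}b_t\lambda_t+\sum_{t\le s}g_t(\Lambda_{t+1}-\theta).\end{aligned}$$

Substituting (12) gives (9), so Proposition 3 supplies numbers $x_{ks}$. Since $\sum_kd_kx_k=\sum_sz_s$, all the inequalities $\sum_kd_kx_{ks}\le z_s$ are tight. Hence (7) holds. ■

## 4 Eliminating the Segments

In MCND, the number of segments grows with the demands. As the objective involves only $x$ and $y$, we can first make the demands small.

### 4.1 One Facility Type

Apply Proposition 4 with the sequence $1,u$ to write $d_k=d'_k+ud''_k$, where $d'_k\le2u-2$. Let $X'$ be the arc set with demands $d'$. Commodities with $d'_k=0$ play no role in $X'$ and are omitted from it.

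**Proposition 8** *The set $conv(X)$ is the image of $conv(X')\times[0,1]^K$ under the linear map $((x',y'),x'')\mapsto(x,y)$ given by*

$$d_kx_k=d'_kx'_k+ud''_kx''_k,\qquad y=y'+\sum_kd''_kx''_k.$$

**Proof.** The map sends $X'\times\{0,1\}^K$ into $X$, which gives one inclusion. Conversely, let $(x,y)\in X$ have integral flows. By Proposition 4, $d_kx_k=\omega'_k+u\omega''_k$ with integers $\omega'_k\in[0,d'_k]$ and $\omega''_k\in[0,d''_k]$. Then $y'=y-\sum_k\omega''_k$ is an integer with $uy'\ge\sum_k\omega'_k$. Choosing $d'_kx'_k=\omega'_k$ and $d''_kx''_k=\omega''_k$ gives a preimage of $(x,y)$. ■

Since $d'(K)\le2nu$, only $2n$ segments are needed for $X'$. By Proposition 6, $conv(X')$ is described by

$$R(d',(u,\dots,u))\ \text{ with }m=2n,\qquad y'\ge\sum_s\Lambda_s.\tag{13}$$

This system has size $O(n\lg n\lg u)$. Extended linking inequalities on the same $2n$ segments would give size $O(n^2)$ for any $u$. When there are many commodities, we can do better than (13) by sorting only within small blocks.

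**Proposition 9** *If $n\ge u^2$, then $conv(X')$ is described by a system of size $O(n\lg^2u)$.*

**Proof.** Cut each $d'_k$ as in step 3, with $L=\lceil\log_2u\rceil$, and keep the equations of that step. There are at most $2n$ pieces of each size. Group pieces of equal size into blocks of at most $u^2$ pieces, using $J=O(n\lg u/u^2)$ blocks in all.

Let block $j$ contain $q_j$ pieces of size $a_j$, with variables $\xi^j$. Impose $S(\xi^j,w^j)$. Put $\pi^j_t=w^j_t-w^j_{t+1}$ for $t=0,\dots,q_j$, where $w^j_0=1$ and $w^j_{q_j+1}=0$. Then $\pi^j$ is a probability vector, and $w^j=\sum_t\pi^j_te(t)$.

Form a network with nodes $(j,r)$, where $0\le j\le J$ and $r$ is a residue modulo $u$. For $j\ge1$ and all residues $r,\tau$, it has an arc with *label* $\tau$ from $(j-1,r)$ to $(j,r+\tau)$. Send one unit of flow from $(0,0)$ to the last layer. Require the total flow on the arcs of label $\tau$ entering layer $j$ to be

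$$\sum_{t:\ a_jt\equiv\tau\ (\mathrm{mod}\ u)}\pi^j_t.$$

With $\varphi_r$ the flow arriving at $(J,r)$, impose

$$uy'\ge\sum_kd'_kx'_k+\sum_{r=1}^{u-1}(u-r)\varphi_r.\tag{14}$$

The sorting systems have total size $O(n\lg^2u)$, and the rest has size $O(n\lg u)$.

A point of $X'$ with integral flows yields 0-1 piece variables and a single path. The right-hand side of (14) is then the total flow rounded up to a multiple of $u$, so the point is feasible.

Conversely, take any solution. Draw a random path from a path decomposition of its flow. For each block $j$, let $\tau$ be the label with which the path enters layer $j$. Draw $t_j$ among the numbers $t$ with $a_jt\equiv\tau$, with probabilities proportional to $\pi^j_t$. The unconditional distribution of $t_j$ is then $\pi^j$.

By Proposition 5, there is a random permutation $\Pi_j$ with $\mathbb E[\Pi_jw^j]=\xi^j$. Draw it independently, and give the pieces of block $j$ the values $\Pi_je(t_j)$. These values have mean $\xi^j$, so they define a random vector $\tilde x$ with mean $x'$. If the path ends at $(J,r)$, then $\sum_kd'_k\tilde x_k\equiv r\pmod u$.

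Put $\tilde y=\lceil\sum_kd'_k\tilde x_k/u\rceil$. Then $(\tilde x,\tilde y)\in X'$, and (14) says that $\mathbb E[\tilde y]\le y'$. Since $conv(X')$ is closed under increasing $y'$, it contains $(x',y')$. ■

Let $C$ be the model obtained from $I$ by adding, for each arc, the map of Proposition 8 and a description of $conv(X')$. We use (13) if $n<u_{ij}^2$, in which case $\lg n\le2\lg\min\{n,u_{ij}\}$, and Proposition 9 otherwise. All new variables are continuous. By Proposition 1, the added constraints have exactly the effect of the residual capacity inequalities. Together with [10, Theorem 7], this proves our main result.

**Theorem 10** *For positive integer demands and capacities, the projection of $F(LP(C))$ onto $(x,y)$ is $F(LP(I^+))$. Hence $LP(C)$, $LP(I^+)$ and $LP(B^+)$ are equivalent. Arc $(i,j)$ contributes*

$$O\big(n\,\lg u_{ij}\,\lg\min\{n,u_{ij}\}\big)$$

*to the size of $C$, independently of the demands.*

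### 4.2 Several Facility Types

For integer capacities $u_1<\dots<u_p$, let

$$X_p=\Big\{(x,y)\in[0,1]^K\times\mathbb Z_+^p:\ \sum_kd_kx_k\le\sum_iu_iy_i\Big\}.$$

**Theorem 11** *If the demands are positive integers and each $u_i$ divides $u_{i+1}$, then $conv(X_p)$ is described by a system of size $O(n\lg n\lg u_p)$.*

**Proof.** *The system.* Put $u_0=1$, $\rho_i=u_{i+1}/u_i$ for $i<p$, and $\rho_p=1$. Write $d_k=\sum_i\delta_{ki}u_i$ as in Proposition 4, and impose $d_kx_k=\sum_iu_i\omega^i_k$. We allow $\rho_i$ facilities of type $i$ to be exchanged for one of type $i+1$:

$$\hat y_i=y_i+t_{i-1}-\rho_it_i\quad(1\le i\le p),\qquad y\ge0,\quad t\ge0,\quad t_0=t_p=0.$$

Let $G_i(s)$ be the set of $(\omega^i,c^i,\hat y_i)\in\mathbb R^K\times\mathbb R^{2n}\times\mathbb R$ with

$$0\le\omega^i_k\le\delta_{ki},\quad0\le c^i\le1,\quad\hat y_i\ge0,\quad\sum_k\omega^i_k+\sum_jc^i_j\le\hat y_i+\rho_is,$$

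where $c^0$ and $\hat y_0$ are fixed to zero. We require $(\omega^p,c^p,\hat y_p)\in G_p(0)$ and

$$(\omega^i,c^i,\hat y_i,c^{i+1})\in conv\bigcup_{s=0}^{2n}\big(G_i(s)\times\{e(s)\}\big)\qquad0\le i<p.\tag{15}$$

*Size.* Let $v=(\omega^i,c^i)$, let $\bar v$ be its vector of upper bounds, and drop the entries with bound zero. We express (15) by

$$v'\le v\le\bar v,\qquad\hat y_i\ge\sum_j(v_j-v'_j),$$

together with $R(\bar v,(\rho_i,\dots,\rho_i))$ in the variables $((v'_j/\bar v_j)_j,c^{i+1})$. A point of $G_i(s)\times\{e(s)\}$ satisfies these constraints with any $0\le v'\le v$ whose entries sum to $\min\{\sum_jv_j,\rho_is\}$.

Conversely, write $v_j=v'_j+\alpha_j(\bar v_j-v'_j)$ with $\alpha_j\in[0,1]$. Decompose $(v',c^{i+1})$ by Proposition 6, and apply this same affine change to every term. In each term, let $\hat y_i$ be the total increase plus the original surplus $\hat y_i-\sum_j(v_j-v'_j)$. This proves (15).

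Level $i$ thus has size $O(n\lg n\lg\rho_i)$. Since $p\le\lg u_p$, the total size is as stated.

*Validity.* Let $(x,y)\in X_p$ have integral flows, and choose integers $\omega^i_k$ by Proposition 4. Put $t_i=\lfloor(y_i+t_{i-1})/\rho_i\rfloor$ for $1\le i<p$. Then $\hat y$ has the same total capacity as $y$, and $0\le\hat y_i<\rho_i$ for $i<p$. Define

$$s_0=0,\qquad s_{i+1}=\Big\lceil\Big(\sum_k\omega^i_k+s_i-\hat y_i\Big)\Big/\rho_i\Big\rceil\quad(i<p).$$

By induction $0\le s_i\le2n$, because $\sum_k\omega^i_k\le n(2\rho_i-2)$ for $i<p$. The capacity constraint gives

$$s_p=\Big\lceil\sum_{i<p}\frac{u_i}{u_p}\Big(\sum_k\omega^i_k-\hat y_i\Big)\Big\rceil\le\hat y_p-\sum_k\omega^p_k.$$

So $c^i=e(s_i)$ completes a solution.

*Exactness.* We first show that $(x,\hat y)\in conv(X_p)$ in every solution. This hull is a polyhedron with recession cone $\{0\}\times\mathbb R^p_+$. It therefore suffices to compare the maxima of a linear function with nonpositive coefficients on $\hat y$. Write such a function as $\sum_i\phi_i(\omega^i,\hat y_i)$.

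Put $V_0=0$, and define recursively

$$\nu_{i+1}(s)=\max\{\phi_i(\omega^i,\hat y_i)+V_i(c^i):\ (\omega^i,c^i,\hat y_i)\in G_i(s)\}.$$

Here $V_{i+1}$ is the affine function with $V_{i+1}(e(s))=\nu_{i+1}(s)$ for $s=0,\dots,2n$. By (15), every solution satisfies $\phi_i+V_i(c^i)\le V_{i+1}(c^{i+1})$ for $i<p$. Its objective value is thus at most $\nu_{p+1}(0)$.

Each $\nu_i$ is concave, being the value of a linear program as a function of its right-hand side. The coefficients $\nu_i(s)-\nu_i(s-1)$ of $V_i$ are therefore nonincreasing. Since $G_i(s)$ has integral extreme points, the maximum defining $\nu_{i+1}(s)$ is attained at an integral point with $c^i$ sorted.

Working backwards from $s_{p+1}=0$, we find integral $\omega$, $\hat y$ and $s_p,\dots,s_0=0$, of objective value $\nu_{p+1}(0)$, with

$$\sum_k\omega^i_k+s_i\le\hat y_i+\rho_is_{i+1}\qquad0\le i\le p.$$

Multiplying by $u_i$ and adding shows that they define a point of $X_p$. This proves $(x,\hat y)\in conv(X_p)$.

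It remains to undo the exchanges. Replacing all facilities of type $i+1$ by $\rho_i$ times as many of type $i$ is a linear map of $X_p$ into itself. By convexity, replacing any fraction of them keeps a point in $conv(X_p)$. Do this for $i=p-1,\dots,1$, each time replacing $t_i$ of the $y_{i+1}+t_i$ facilities available. This turns $(x,\hat y)$ into $(x,y)$. ■

## 5 A Lower Bound

We now show that the factor $\lg U$ in Theorem 7 cannot be removed, even for the equally spaced breakpoints of $B^+$.

**Theorem 12** *Let $h,\ell\ge1$ be integers. There is an arc with $h+\ell$ commodities, capacity $u=(h^2\ell^2+1)^h$, integer demands at most $u$, and $\ell+1$ segments in $B^+$, with the following property. Every system describing $H$, or its projection onto $(x,\lambda)$, has at least*

$$\frac{h\ell}{\log_2(\ell+1)}-1$$

*inequalities.*

**Proof.** Put $a=h^2\ell^2+1$. Take *small* commodities $k=1,\dots,h$ with $d_k=a^{k-1}$, and $\ell$ *large* commodities of demand $u=a^h$. The small demands sum to less than $u$. By (6)–(7), the following inequalities are valid for $H$:

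$$\sum_{k\in P'}d_kx_k\le\sum_s\min\{d(P'),su\}\,\lambda_s\qquad P'\subseteq K.\tag{16}$$

Let $P,Q\subseteq\{1,\dots,h\}$ and $s,t\in\{1,\dots,\ell\}$. *Inequality $(P,t)$* is (16) for the set $P'$ made of $P$ and the first $t$ large commodities. *Point $(Q,s)$* has $\lambda_s=1$. It carries in full the commodities of $Q$ and the first $s-1$ large commodities, together with $u-d(Q)$ units of large commodity $s$. Its load is $su$, so it belongs to $H$. Substitution shows that the slack of inequality $(P,t)$ at point $(Q,s)$ is

$$\Delta(P,t;Q,s)=\begin{cases}d(Q\setminus P)&\text{if }s\le t,\\ d(P\setminus Q)&\text{if }s>t.\end{cases}\tag{17}$$

Consider a describing system with $\kappa$ inequalities. We may assume that $\kappa+1\le h\ell$. We use the factorization argument of Yannakakis [18]. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the $\kappa$ slacks of the system and the constant $1$. Extending each point to a solution of the system, we obtain

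$$\Delta(P,t;Q,s)=\sum_{i=0}^{\kappa}\alpha_i(P,t)\,\beta_i(Q,s),\qquad\alpha_i,\beta_i\ge0.\tag{18}$$

Form a binary tree whose nodes are the pairs $v=(k,D)$ with $1\le k\le h$ and $D\subseteq\{k+1,\dots,h\}$. The root is $(h,\emptyset)$. For $k>1$, the left child of $v$ is $(k-1,D)$ and the right child is $(k-1,D\cup\{k\})$. Put

$$P_v=D\cup\{1,\dots,k-1\},\qquad Q_v=D\cup\{k\}.$$

By (17), $\Delta(P_v,s;Q_v,s)=d_k$. We can therefore assign each pair $(v,s)$ to an index $i$ with

$$\alpha_i(P_v,s)\,\beta_i(Q_v,s)\ge d_k/(\kappa+1).$$

Fix $i$, and call $s$ a *label* of $v$ if $(v,s)$ is assigned to $i$. We establish three properties.

*(a) Each node has at most one label.* Suppose that $v=(k,D)$ has labels $s<s'$. By (17) and (18),

$$\frac{d_k^2}{(\kappa+1)^2}\le\alpha_i(P_v,s)\beta_i(Q_v,s')\cdot\alpha_i(P_v,s')\beta_i(Q_v,s)\le\Big(\sum_{j<k}d_j\Big)d_k<\frac{d_k^2}{a-1}.$$

This contradicts $(\kappa+1)^2\le a-1$.

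*(b) If $v$ has label $s$, then all labels in its left subtree exceed $s$, and all labels in its right subtree are less than $s$.* Let a descendant $v'$ have label $s'$. By (18), both $\Delta(P_v,s;Q_{v'},s')$ and $\Delta(P_{v'},s';Q_v,s)$ are positive. If $v'$ is in the left subtree, then $Q_{v'}\subseteq P_v$, and (17) forces $s'>s$. If it is in the right subtree, then $Q_v\subseteq P_{v'}$, and (17) forces $s>s'$.

*(c) If a subtree contains at most $\mu$ distinct labels, then a uniformly random path from its root to a leaf meets on average at most $\log_2(\mu+1)$ labelled nodes.* We use induction on the height, the claim being trivial for an empty subtree. If the root has no label, we average over its two subtrees. If it has one, then by (b) its subtrees contain $\mu_0$ and $\mu_1$ distinct labels with $\mu_0+\mu_1\le\mu-1$. By the arithmetic-geometric mean inequality, the average is at most

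$$1+\tfrac12\log_2\big((\mu_0+1)(\mu_1+1)\big)\le\log_2(\mu+1).$$

For every path from the root to a leaf, there are $h\ell$ pairs $(v,s)$ with $v$ on the path. By (a) and (c), each of the $\kappa+1$ indices receives on average at most $\log_2(\ell+1)$ of them. Hence $h\ell\le(\kappa+1)\log_2(\ell+1)$. ■

To compare the bounds, consider all arcs with at most $n\ge4$ commodities, at most $n$ segments, and demands and segment lengths at most $U$. By (7) and Theorem 7, each has a description of $H$ of size

$$O\big(\min\{n^2,\ n\lg n\lg U\}\big).$$

If $U\ge n^4$, apply Theorem 12 with $\ell=\lfloor n/2\rfloor$ and $h=\min\{\ell,\lfloor\log_2U/(4\log_2n)\rfloor\}$. Then $u\le n^{4h}\le U$, and the number of inequalities needed is

$$\Omega\big(\min\{n^2/\lg n,\ n\lg U/\lg^2n\}\big).$$

If $U<n^4$, the upper bound is $O(n\lg^2n)$. With unit data $H$ projects onto the $n$-cube, so at least $n$ inequalities are needed. In both cases, the worst-case upper and lower bounds differ by a factor $O(\lg^3n)$.

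## 6 Conclusions

For integer data, the bound shared by the residual capacity and extended linking inequalities can be computed from a single LP that is larger than the basic model by a factor $O(\log u\log\min\{n,u\})$. The same method covers divisible facility types and piecewise linear costs with integer breakpoints. When the segment variables are kept and there are at most $n$ of them, the worst-case size of a description of the arc polytope is $n\min\{n,\log U\}$, up to powers of $\log n$.

Two questions remain. First, Theorem 12 concerns $H$, and we do not know whether a near-linear description of $conv(X)$ must depend on $u$. Second, our results are asymptotic and we report no computational experiments. The networks of [1] have very large constants, and those of Batcher [5], which are practical, cost one more logarithmic factor. With few segments, as in the instances of [10], model $B^+$ remains the smaller one. It would be useful to determine how many segments are needed before the new models are faster to solve.
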